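# Auditing Differential Privacy in High Dimensions without an Attack: A Sharp Threshold for Dimension-Free Audits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a false privacy claim about a black-box Gaussian mechanism can be refuted with a number of runs that does not grow with the dimension. The auditor controls $N\le d/2$ bits of the input. Each bit moves the output along an unknown unit vector of $\mathbb R^d$, these vectors are nearly orthogonal on average, and the noise has scale $\sigma$. To every $(\varepsilon,\delta)$-DP, Rényi DP or Gaussian DP claim we attach an explicit number $\tau$. If $\tau<1/(1+\sigma^2)$, then $\Theta((d/N)^{2/3})$ runs are necessary and sufficient, which is a constant when $N$ is proportional to $d$. If $\tau>1/(1+\sigma^2)$, every audit needs $\Omega(d^{1/3})$ runs. The optimal audit is a kernel statistic whose validity needs no assumption on the mechanism. It succeeds long before membership inference is possible, since learning an attack with constant advantage takes $\Omega(d)$ runs. The threshold is a kernel Rényi divergence, and it matches the true Rényi and Gaussian privacy parameters in the high-privacy limit.

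## 1 Introduction

An audit of differential privacy (DP; Dwork et al., 2006) runs a mechanism and tries to refute its advertised guarantee. A run may be the training of a model, so runs are expensive and outputs have many coordinates. Domingo-Enrich and Mroueh (2022) sought black-box audits whose cost does not depend on the dimension. They proposed to estimate a regularized kernel Rényi divergence between the output laws on two adjacent datasets, and they left the power of their test unanalyzed.

Later work follows two lines. The first keeps a pair of adjacent datasets and improves the divergence or its estimator (González et al., 2025; Ribero et al., 2026; Kim et al., 2026). The second builds on membership inference attacks (Jagielski et al., 2020). It randomizes many records, called canaries, and aggregates one attack per canary (Steinke et al., 2023; Pillutla et al., 2023; Andrew et al., 2023; Keinan et al., 2025; Agrawal et al., 2026). A single run can then suffice, provided the auditor already has a score that detects each canary. For the Gaussian mechanism, this means knowing the direction in which each canary moves the output.

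When the directions are unknown, both lines meet the dimension. We will see that a test on one pair needs $\Omega(d^{2/3})$ runs, and that an attack with constant advantage needs $\Omega(d)$.

Dimension-free auditing is nevertheless possible. A private mechanism cannot answer random counting queries too accurately (Dinur and Nissim, 2003). Reconstructing the data requires many queries, but checking their typical accuracy requires only a few. Moreover, a query on $N$ canaries has a signal of length about $\sqrt N$, which is visible against noise of length $\sqrt d$ when $N$ is proportional to $d$. Our contributions are the following.

- We construct an audit from this observation, valid for arbitrary mechanisms (Sections 3–5). Against Gaussian mechanisms it uses $O((d/N)^{2/3})$ runs, for all claims below an explicit threshold.
- We prove that both the rate and the threshold are optimal among all audits, including those that choose their datasets adaptively. We also prove that attacks need $\Omega(d)$ runs, so the gap between auditing and attacking can be constant versus linear (Section 5).
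- We identify the threshold with a kernel Rényi divergence, which gives that quantity an operational meaning (Section 6).

Two other works are close to ours. Kong and Valiant (2018), following Dicker (2014), estimate the risk of a linear predictor from too few samples to learn it, with sample sizes of the form $d^{1-1/k}$. We borrow their use of products of independent estimates. Their guarantees assume a model for the data, which the validity of an audit cannot do. Haghifam et al. (2025) use random subspaces to lower bound the number of population samples needed for membership inference. Our bound on attacks is in the same spirit, but it counts adaptive runs of the mechanism.

## 2 Framework

**Mechanisms and claims.** A dataset is a vector $D\in\{\pm1\}^N$, with one bit per canary. Two datasets are adjacent if they differ in one bit. A mechanism $f$ is a randomized map on datasets, and its runs are independent. A *claim* $\mathcal C$ is one of the following conditions, imposed on the laws $p,q$ of $f(D),f(D')$ for every ordered adjacent pair.

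- $(\varepsilon,\delta)$-DP, with $\varepsilon>0$ and $0\le\delta<1$: $p(E)\le e^\varepsilon q(E)+\delta$ for all events $E$.
- $(\alpha,\varepsilon)$-RDP, with $\alpha>1$ and $\varepsilon>0$: $D_\alpha(p\|q)\le\varepsilon$ (Mironov, 2017).
- $\mu$-GDP, with $\mu>0$: $(p,q)$ is a postprocessing of $(\mathcal N(\mu/2,1),\mathcal N(-\mu/2,1))$ (Dong et al., 2022).

**Audits.** An audit is a randomized algorithm that runs $f$ on adaptively chosen datasets and then accepts or rejects. It has *level* $x_0$ if it rejects every mechanism satisfying $\mathcal C$ with probability at most $x_0$.

**The Le Cam radius of a claim.** Draw a uniform sign, and observe a sample from $p$ or $q$ accordingly. The posterior mean of the sign is $m=(p-q)/(p+q)$, and $\mathbb E m^2=\frac12\int (p-q)^2/(p+q)$ is the Le Cam divergence. Let $\tau(\mathcal C)$ be its supremum over the pairs that satisfy $\mathcal C$ in both orders. Write
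$$\psi_\alpha(t)=\tfrac12\big[(1+t)^\alpha(1-t)^{1-\alpha}+(1-t)^\alpha(1+t)^{1-\alpha}\big].$$

**Proposition 1.** *With $Z\sim\mathcal N(0,1)$,*
$$\tau(\mathcal C)=\begin{cases}\delta+(1-\delta)\tanh^2(\varepsilon/2)&\text{for }(\varepsilon,\delta)\text{-DP},\\ t^2,\ \text{ where }\psi_\alpha(t)=e^{(\alpha-1)\varepsilon}&\text{for }(\alpha,\varepsilon)\text{-RDP},\\ \mathbb E\tanh^2(\mu^2/4+\mu Z/2)&\text{for }\mu\text{-GDP}.\end{cases}$$
*The supremum is attained by a symmetric pair, meaning that the law of $m$ under $q$ is the law of $-m$ under $p$.*

**Black-box Gaussian mechanisms.** Fix $\sigma>0$ and $K\ge2$. Let $\mathcal G_{N,d}$ be the class of mechanisms
$$f(D)=b+AD+\mathcal N(0,\Sigma),$$
where $b\in\mathbb R^d$, $\Sigma\preceq\sigma^2I$, and $A\in\mathbb R^{d\times N}$ has unit columns and satisfies $\|A^\top A\|_F^2\le KN$. The last condition holds, for example, if $\|A\|_{\rm op}^2\le K$. The auditor does not know $b$, $A$ or $\Sigma$.

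Let $n^*(N,d)$ be the least number of runs of an audit of level $1/3$ that rejects every $f\in\mathcal G_{N,d}$ with probability at least $2/3$. It is infinite if no such audit exists. Gaussianity enters only the power requirement.

**Theorem 1 (Main result).** *There are constants $c,C>0$, depending only on $\mathcal C,\sigma,K$, such that the following hold for all $1\le N\le d/2$.*

1. *If $\tau(\mathcal C)<\frac1{1+\sigma^2}$, then $\ c\,(d/N)^{2/3}\le n^*(N,d)\le C\,(d/N)^{2/3}$.*
2. *If $\tau(\mathcal C)>\frac1{1+\sigma^2}$, then $\ n^*(N,d)\ge c\max\{(d/N)^{2/3},\,d^{1/3}\}$.*

This follows from Theorems 2–5 below. All proofs are in the appendices.

## 3 Properties of the decoding error

Fix a set $J$ of $r$ canaries, and let $f_J$ be $f$ with the other bits set to $+1$. Fix a query $S\in\{\pm1\}^J$. A *target* $y$ with *label* $a$ is generated from independent uniform $T_1,T_2\in\{\pm1\}^J$ by
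$$y=(Y_1,Y_2)=(f_J(T_1),f_J(T_2)),\qquad a=\frac{\langle S,T_1-T_2\rangle}{\sqrt{2r}}.$$
We use two runs so that their difference cancels the unknown offset $b$. Note that $\mathbb Ea^2=1$ and $\mathbb Ea^4\le3$. The *decoding error* is
$$\operatorname{err}(J,S)=\inf_G\mathbb E\,(G(y)-a)^2\in[0,1],$$
where the infimum is over all measurable functions.

**Proposition 2.** *Suppose that $f$ satisfies $\mathcal C$, and let $\tau=\tau(\mathcal C)$. For every $J$, uniform $S$ and $0<\eta\le1-\tau$,*
$$\mathbb E_S\operatorname{err}(J,S)\ge1-\tau,\qquad \Pr_S[\operatorname{err}(J,S)\ge1-\tau-\eta]\ge\eta .$$

For a Gaussian mechanism with orthonormal columns and $\Sigma=\sigma^2I$, a linear decoder has error $1-1/(1+\sigma^2)$. This is the source of the threshold in Theorem 1.

## 4 Estimating the decoding error from samples

We need an upper confidence bound on the decoding error, using too few runs to learn a decoder.

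A *reference* is a pair of runs $\omega=(X^+,X^-)=(f_J(S),f_J(-S))$. Fix any measurable function $h(\omega,y)$ with $|h|\le H$. Our choice will be a scaled and clipped kernel contrast
$$k(X^+,Y_1)-k(X^+,Y_2)-k(X^-,Y_1)+k(X^-,Y_2).$$

Draw $n$ labeled targets $(y_j,a_j)$ and two groups of $n$ references $(\omega_s)$ and $(\omega'_s)$, all independently. This takes $6n$ runs. Form the residual vectors
$$R_j=\frac1n\sum_{s=1}^nh(\omega_s,y_j)-a_j,\qquad R'_j=\frac1n\sum_{s=1}^nh(\omega'_s,y_j)-a_j .$$
With $\langle u,v\rangle_n=\frac1n\sum_ju_jv_j$ and the associated norm $\|\cdot\|_n$, set
$$\hat\rho=\Big(\langle R,R'\rangle_n+\frac{2H\|R'\|_n}{n}\Big)_+^{1/2}+\frac{2H}n. \tag{1}$$

The inner product is unbiased for the risk of the population decoder $G(y)=\mathbb E_\omega h(\omega,y)$. It can be accurate even when both empirical decoders are mostly noise. The other terms make the bound hold for every mechanism.

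**Proposition 3.** *For every mechanism, every $J,S,h$, and every $n\ge48/\eta^2$,*
$$\Pr\big[\hat\rho^{\,2}\ge\operatorname{err}(J,S)-2\eta\big]\ge13^{-3}.$$

When $G$ has bounded risk, $\|R'\|_n$ is of order at most $1+H/\sqrt n$. The corrections in (1) are therefore small once $n^{3/2}\gg H^2$. We will take $H^2$ of order $d/N$, which gives the exponent $2/3$.

## 5 Auditing differential privacy with the decoding error

**A hypothesis test.** Fix $r$, $h$, $0<\eta<(1-\tau)/3$ and $n\ge48/\eta^2$. Perform $L=\lceil13^3\log(1/x_0)/\eta\rceil$ independent rounds. In each round, draw $J$ and $S$ uniformly and compute (1). Reject if
$$\hat\rho^{\,2}<1-\tau-3\eta\quad\text{in every round.} \tag{2}$$

**Theorem 2 (Validity).** *The test (2) has level $x_0$, on any output space and for any $h$ with $|h|\le H$.*

**Power against Gaussian mechanisms.** Let $\operatorname{clip}_H$ be the projection onto $[-H,H]$, and use the linear kernel:
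$$h(\omega,y)=\operatorname{clip}_H\!\Big(\frac{\langle X^+-X^-,\,Y_1-Y_2\rangle}{(1+\sigma^2)\sqrt{8r}}\Big). \tag{3}$$

**Theorem 3 (Power).** *Suppose that $4\eta:=\frac1{1+\sigma^2}-\tau(\mathcal C)>0$. There is $\theta\in(0,1)$, depending only on $\sigma,\eta,x_0$, with the following property. For all $N\le d$, the test (2)–(3) with*
$$r=\lceil\theta N/K\rceil,\qquad H^2=\frac d{\theta r},\qquad n=\lceil(H^2/\theta)^{2/3}\rceil$$
*has level $x_0$ and rejects every $f\in\mathcal G_{N,d}$ with probability at least $1-x_0$. It uses $O((Kd/N)^{2/3})$ runs.*

**Optimality.** The next two results apply to every audit, whatever its statistic and its choice of datasets.

**Theorem 4 (The rate).** *For every claim $\mathcal C$ and all $N\le d/2$, $\ n^*(N,d)\ge c\,(d/N)^{2/3}$.*

**Theorem 5 (The threshold).** *If $\tau(\mathcal C)>1/(1+\sigma^2)$, then $n^*(N,d)\ge c\,d^{1/3}$ for all $N\le d/2$.*

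For Theorem 5 we build a private mechanism that imitates the Gaussian one. It releases each bit through a channel that matches three Gaussian moments, privately corrects the norm of the output, and applies a hidden rotation.

The case $N=1$ of Theorem 4 covers every audit that uses one fixed adjacent pair. Indeed, a one-bit Gaussian mechanism extends to a member of $\mathcal G_{N,d}$ by adding orthonormal columns and adjusting $b$, and a one-bit private mechanism extends by ignoring the other bits. Every valid two-sample kernel test therefore needs $\Omega(d^{2/3})$ runs, even if its kernel is learned from the samples.

**Comparison with attacks.** An *attack* makes $n$ adaptive runs and then outputs adjacent datasets $D,D'$ and an event $E$. Its *advantage* is $\Pr[f(D)\in E]-\Pr[f(D')\in E]$, where the probabilities include the training runs.

**Theorem 6.** *Let $N\le d/2$. For every attack with $n$ runs, there is $f\in\mathcal G_{N,d}$ on which its advantage is at most $C\sqrt{(n+\log d)/d}$, with $C$ depending only on $\sigma$.*

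For $N=\lfloor d/2\rfloor$, a bounded number of runs thus certifies that some record can be attacked with constant advantage, while finding such an attack takes $\Omega(d)$ runs. No computational assumption is involved.

## 6 The threshold and the kernel Rényi divergence

Take $\Sigma=\sigma^2I$. Let $p,q$ be the output laws on two datasets that differ in bit $i$. Let $\bar x$ be the midpoint of their means, $A_i$ the $i$-th column of $A$, and $t=(1+\sigma^2)^{-1/2}$. Consider the affine feature map
$$\varphi(x)=\tfrac1{\sqrt2}\big(1,\ t\langle A_i,x-\bar x\rangle\big).$$
Its norm is one in mean square, although not pointwise. The covariance operators of $p$ and $q$ are
$$\Sigma_p,\ \Sigma_q=\frac12\begin{pmatrix}1&\pm t\\ \pm t&1\end{pmatrix}.$$
They commute, so the kernel Rényi divergence of Domingo-Enrich and Mroueh equals
$$D_\alpha(\Sigma_p\|\Sigma_q)=\frac{\log\psi_\alpha(t)}{\alpha-1}.$$

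By Proposition 1 and Theorem 1, when $N$ is proportional to $d$, an $(\alpha,\varepsilon)$-RDP claim can be refuted in $O(1)$ runs if $\varepsilon<D_\alpha(\Sigma_p\|\Sigma_q)$, and cannot if $\varepsilon>D_\alpha(\Sigma_p\|\Sigma_q)$. A dimension-free audit thus certifies the leakage seen by these affine features, although it cannot learn them. This connects auditing to the bounded-capacity adversaries of Chaudhuri et al. (2019).

| Claim | True parameter | Supremum refutable in $O(1)$ runs |
|---|---|---|
| $(2,\varepsilon)$-RDP | $4/\sigma^2$ | $\log(1+4/\sigma^2)$ |
| $(\alpha,\varepsilon)$-RDP | $2\alpha/\sigma^2$ | $(2\alpha/\sigma^2)(1-O_\alpha(\sigma^{-2}))$ |
| $\mu$-GDP | $2/\sigma$ | $(2/\sigma)(1-O(\sigma^{-4}))$ |
| $\varepsilon$-DP | $\infty$ | $2\operatorname{arsinh}(1/\sigma)$ |

The expansions are for $\sigma\to\infty$. They follow from $\psi_\alpha(t)=1+2\alpha(\alpha-1)t^2+O(t^4)$ and $\mathbb E\tanh^2(s+\sqrt sZ)=s-s^2+O(s^3)$.

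## 7 Conclusion

Black-box auditing of the Gaussian mechanism can be dimension-free and nearly tight, even when no attack can be learned. Below the threshold, the cost is set by the number of dimensions per canary.

We have not determined the exact order of $n^*$ at or above the threshold. Our constants are large and unoptimized. The lower bounds concern an auditor who sets bits, and they do not apply to one who can also choose the directions or duplicate a canary.

## A Proofs of Sections 2 and 3

***Proof of Proposition 1.*** By Jensen's inequality, postprocessing cannot increase $\mathbb Em^2$.

Every $(\varepsilon,\delta)$-DP pair is a postprocessing of the pair that reveals the sign with probability $\delta$ and otherwise applies $\varepsilon$-randomized response (Kairouz et al., 2015). For that pair, $|m|$ equals $1$ with probability $\delta$ and $\tanh(\varepsilon/2)$ otherwise. For the pair $\mathcal N(\pm\mu/2,1)$ we have $m(x)=\tanh(\mu x/2)$. This gives the first and third formulas.

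For RDP, averaging the constraints in the two orders gives $\mathbb E\psi_\alpha(m)\le e^{(\alpha-1)\varepsilon}$. The function $\psi_\alpha$ is the even part of $(1+t)\exp(2(\alpha-1)\operatorname{artanh}t)$, whose Taylor coefficients are nonnegative. Hence $\psi_\alpha(t)$ is convex and increasing in $t^2$, and Jensen's inequality gives the upper bound. Randomized response with $|m|=t$ attains it. All three extremal pairs are symmetric. ∎

***Proof of Proposition 2.*** Let $T$ be uniform, $Y=f_J(T)$ and $M(Y)=\mathbb E[T\mid Y]$. Given $T_{-i}$, the two possible laws of $Y$ satisfy $\mathcal C$. Therefore
$$\mathbb E\,M_i(Y)^2\le\mathbb E\big(\mathbb E[T_i\mid Y,T_{-i}]\big)^2\le\tau .$$
For fixed $S$ we have $\mathbb E[a\mid y]=\langle S,M(Y_1)-M(Y_2)\rangle/\sqrt{2r}$, and the two terms are independent and centered. Thus
$$1-\operatorname{err}(J,S)=\mathbb E\langle S,M(Y)\rangle^2/r .$$
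The average over $S$ is $\frac1r\sum_i\mathbb EM_i^2\le\tau$. By Markov's inequality, this quantity is at most $\tau+\eta$ with probability at least $\eta/(\tau+\eta)\ge\eta$. ∎

## B Proofs of Section 4

Feige (2006, Theorem 1) proves that independent nonnegative variables $W_i$ with means at most $1$ satisfy $\Pr[\sum W_i<\sum\mathbb EW_i+1]\ge1/13$. Reflecting and rescaling gives the following form.

**Lemma 1.** *If $W_1,\dots,W_n$ are i.i.d. with values in an interval of length $\ell$, then $\frac1n\sum W_i\ge\mathbb EW_1-\ell/n$ with probability at least $1/13$.*

***Proof of Proposition 3.*** Let $G(y)=\mathbb E_\omega h(\omega,y)$ and $\bar R_j=G(y_j)-a_j$. We apply Lemma 1 three times.

First let $u^2=12/\eta$. If $|a|\le u$, then $(\operatorname{clip}_uG-a)^2\le\min\{(G-a)^2,4u^2\}$. If $|a|>u$, then $(\operatorname{clip}_uG-a)^2\le4a^2\le4a^4/u^2$. Since $\mathbb Ea^4\le3$,
$$\mathbb E\min\{(G-a)^2,48/\eta\}\ge\operatorname{err}(J,S)-\eta .$$
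Lemma 1 and $n\ge48/\eta^2$ show that, with probability at least $1/13$ over the targets,
$$\|\bar R\|_n^2\ge\operatorname{err}(J,S)-2\eta .$$

Next condition on the targets. Then $\langle R',\bar R\rangle_n$ is an average of $n$ i.i.d. terms with mean $\|\bar R\|_n^2$, lying in an interval of length $2H\|\bar R\|_n$. With probability at least $1/13$,
$$\langle R',\bar R\rangle_n\ge\|\bar R\|_n^2-2H\|\bar R\|_n/n .$$

Finally condition on $R'$ as well. In the same way, with probability at least $1/13$,
$$\langle R,R'\rangle_n\ge\langle\bar R,R'\rangle_n-2H\|R'\|_n/n .$$

On these three events, the expression under the square root in (1) is at least $\|\bar R\|_n(\|\bar R\|_n-2H/n)_+\ge(\|\bar R\|_n-2H/n)_+^2$. Hence $\hat\rho\ge\|\bar R\|_n$. ∎

## C Proofs of Section 5

Below, $c$ and $C$ denote positive constants that depend only on $\sigma$ and, in C.2 and C.3, on $\mathcal C$. We write $|\cdot|$ for the Euclidean norm, $\circ$ for the coordinatewise product, and $Z$ for a standard Gaussian vector. We use the following standard bound: the singular values of a standard Gaussian $k\times n$ matrix with $n\le k$ lie within $\sqrt n+u$ of $\sqrt k$, except with probability $2e^{-u^2/2}$ (Davidson and Szarek, 2001).

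### C.1 Validity and power

***Proof of Theorem 2.*** Suppose that $f$ satisfies $\mathcal C$. By Propositions 2 and 3, each round has $\hat\rho^2\ge1-\tau-3\eta$ with probability at least $\eta/13^3$. The test rejects with probability at most $(1-\eta/13^3)^L\le x_0$. ∎

***Proof of Theorem 3.*** Put $\rho_0^2=\sigma^2/(1+\sigma^2)$, so that the cutoff in (2) is $\rho_0^2+\eta$. We have $n\ge\theta^{-4/3}$, so Theorem 2 applies for small $\theta$. Since $L$ does not depend on $\theta$, it suffices to prove that in one round
$$\hat\rho\le\rho_0+o_P(1)\qquad(\theta\to0),$$
uniformly in $N,d,K$ and $f$.

*The chosen canaries are nearly orthogonal.* Let $B$ consist of the columns of $A$ in $J$, and let $\Psi=B^\top B-I$. If $r=1$, then $\Psi=0$. Otherwise
$$\mathbb E|\Psi S|^2=\mathbb E\|\Psi\|_F^2\le\frac{r(r-1)}{N(N-1)}KN\le2\theta r .$$
Except with probability $4\sqrt\theta$, both $|\Psi S|^2$ and $\|\Psi\|_F^2$ are at most $\sqrt\theta\,r$. Fix such $J$ and $S$.

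Let $\lambda=1/((1+\sigma^2)\sqrt r)$, $g=(X^+-X^-)/2$ and $\bar y=(Y_1-Y_2)/\sqrt2$. Then $h=\operatorname{clip}_H(\lambda\langle g,\bar y\rangle)$, with
$$g\sim\mathcal N(BS,\Sigma/2),\qquad \bar y=B(T_1-T_2)/\sqrt2+\mathcal N(0,\Sigma).$$
The covariance $Q=BB^\top+\Sigma$ of $\bar y$ satisfies $\operatorname{tr}Q\le Cd$ and $\|Q\|_F^2\le Cd$. Linear combinations of independent signs and centered Gaussians have kurtosis at most $3$, so $\mathbb E|\bar y|^4\le Cd^2$.

*The population decoder is accurate.* Let $G_0(y)=\lambda\langle BS,\bar y\rangle$. Then
$$\mathbb E(G_0-a)^2\le\big|\lambda(I+\Psi)S-S/\sqrt r\big|^2+\lambda^2\sigma^2|BS|^2\le\frac{\sigma^4+\sigma^2}{(1+\sigma^2)^2}+C\theta^{1/4}=\rho_0^2+C\theta^{1/4}.$$
The fourth moments of $G_0$ and $a$ are bounded, so Chebyshev's inequality gives $\|G_0-a\|_n\le\rho_0+o_P(1)$.

Given $y$, the variable $\lambda\langle g,\bar y\rangle$ is Gaussian with mean $G_0$ and variance $s^2\le C|\bar y|^2/r$. The map $u\mapsto\mathbb E\operatorname{clip}_H(u+sZ)$ is odd, and its derivative lies between $(1-(u^2+s^2)/H^2)_+$ and $1$. Consequently
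$$|G-G_0|\le|G_0|\min\{1,(G_0^2+s^2)/H^2\},$$
and
$$\mathbb E(G-G_0)^2\le\frac{\mathbb E\,G_0^2(G_0^2+s^2)}{H^2}\le\frac{Cd}{rH^2}=C\theta .$$
Hence $\bar R_j=G(y_j)-a_j$ satisfies $\|\bar R\|_n\le\rho_0+o_P(1)$.

*The reference noise cancels.* Let $c_{jk}=\operatorname{Cov}_\omega(h(\omega,y_j),h(\omega,y_k))$. For jointly Gaussian $U,V$ and a $1$-Lipschitz function $\phi$, the Gaussian interpolation formula gives $|\operatorname{Cov}(\phi(U),\phi(V))|\le|\operatorname{Cov}(U,V)|$. Thus $|c_{jk}|\le\lambda^2|\bar y_j^\top\Sigma\bar y_k|$, and
$$\mathbb Ec_{jj}^2\le C(d/r)^2,\qquad \mathbb Ec_{jk}^2\le\lambda^4\operatorname{tr}(\Sigma Q\Sigma Q)\le Cd/r^2\quad(j\ne k).$$
The quantity $\vartheta^2=n^{-4}\sum_{j,k}c_{jk}^2$ therefore satisfies
$$\mathbb E\vartheta^2\le C(H^4/n^3+H^2/n^2)\le C\theta .$$

Given the targets, write $R=\bar R+\nu$ and $R'=\bar R+\nu'$. The vectors $\nu,\nu'$ are independent and centered, with covariance $(c_{jk}/n)$. Conditionally on the targets,
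$$\mathbb E\langle\nu,\nu'\rangle_n^2=\vartheta^2,\qquad \mathbb E\langle\bar R,\nu\rangle_n^2\le\vartheta\|\bar R\|_n^2,\qquad\mathbb E\|\nu'\|_n^2\le H^2/n .$$
So $\langle R,R'\rangle_n=\|\bar R\|_n^2+o_P(1)$. The two corrections in (1) are $O_P(H/n+H^2/n^{3/2})=o_P(1)$, which proves the claim.

The number of runs is $6nL$, and $n\le\lceil\theta^{-2}(Kd/N)^{2/3}\rceil$. ∎

### C.2 Optimality of the rate

We use the Donsker–Varadhan inequality $\mathbb E_{P_1}\phi\le\mathrm{KL}(P_1\|P_2)+\log\mathbb E_{P_2}e^\phi$. Taking $\phi=\log(dP_2/dP_3)$ gives
$$\mathrm{KL}(P_1\|P_3)\le2\,\mathrm{KL}(P_1\|P_2)+\chi^2(P_2\|P_3). \tag{4}$$

***Proof of Theorem 4.*** Suppose that $1\le n\le c_0(d/N)^{2/3}$ for a small constant $c_0$, and put $\varrho=nN/d$. Then $\varrho\le c_0$, $n\varrho^2\le c_0^3$ and $d\ge c_0^{-3/2}$.

*Step 1: two random mechanisms.* Choose $t_0\in(0,1)$ so that reporting a bit correctly with probability $(1+t_0)/2$ satisfies $\mathcal C$. Let $\zeta$ have i.i.d. coordinates equal to $\pm1/t_0$ with probabilities $(1\pm t_0)/2$. Each coordinate has mean $1$.

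Draw $A$ once, with i.i.d. $\mathcal N(0,1/d)$ entries. Let $P$ and $Q$ be the laws of the transcript under the mechanisms
$$AD+\sigma Z\qquad\text{and}\qquad A(D\circ\zeta)+\sigma'Z,\qquad\sigma'^2=\sigma^2-\tfrac Nd(t_0^{-2}-1)\ge\tfrac{\sigma^2}2,$$
respectively. The variables $\zeta$ and $Z$ are fresh in each run. The second mechanism satisfies $\mathcal C$ for every $A$.

Let $\bar A$ be $A$ with normalized columns. Since $\mathbb E\|\bar A^\top\bar A\|_F^2=N+N(N-1)/d$, the mechanism $\bar AD+\sigma Z$ lies in $\mathcal G_{N,d}$ except with probability $N/d$. For every $D$,
$$|(A-\bar A)D|^2\le\|\bar A\|_{\rm op}^2\sum_i(|A_i|-1)^2 .$$
The sum has mean at most $2N/d$, and $\|\bar A\|_{\rm op}\le C$ except with probability $Ce^{-cd}$. By Pinsker's inequality, normalizing $A$ changes $P$ by at most $C\sqrt\varrho$ in total variation. It therefore suffices to prove
$$\mathrm{KL}(Q\|P)\le C(n\varrho^2+\varrho). \tag{5}$$
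Fix the auditor's coins, so that the $t$-th dataset $D_t$ is a function of the earlier outputs $x_{<t}$. All expectations below are under $Q$, and $\zeta_t$ denotes the copy of $\zeta$ in run $t$.

*Step 2: the conditional laws.* Define the $n\times n$ matrices
$$\Gamma_{st}=\frac{\langle D_s,D_t\rangle}d+\sigma^2\mathbf 1_{s=t},\qquad\Gamma'_{st}=\frac{\langle D_s\circ\zeta_s,D_t\circ\zeta_t\rangle}d+\sigma'^2\mathbf 1_{s=t}.$$
Their eigenvalues lie in $[\sigma^2/2,C]$. By the choice of $\sigma'$, the difference $\Delta=\Gamma'-\Gamma$ has zero diagonal. Let $\gamma_t$ and $\delta_t$ be the first $t-1$ entries of column $t$ of $\Gamma$ and $\Delta$, and put
$$F=d\|\Delta\|_F^2=2d\sum_t|\delta_t|^2 .$$
Deterministically, $\|\Delta\|_F\le C\varrho$.

Let $X$ have columns $x_1,\dots,x_{t-1}$. Adaptive choices do not alter the Gaussian posterior of $A$. Hence under $P$, given the past,
$$x_t\sim\mathcal N(X\beta,vI),\qquad\beta=\Gamma_{<t}^{-1}\gamma_t,\qquad v=\Gamma_{tt}-\gamma_t^\top\beta,$$
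where $\Gamma_{<t}$ is the leading block of size $t-1$. Under $Q$, given the past and all the $\zeta_s$, the same formulas with $\Gamma'$ define $\beta'$ and $v'$. We have $v,v'\in[\sigma^2/2,C]$ and $|\gamma_t|,|\beta'|\le C\sqrt nN/d$. Moreover,
$$\beta'-\beta=\Gamma_{<t}^{-1}(\delta_t-\Delta_{<t}\beta'),\qquad v'-v=-\delta_t^\top\beta'-\gamma_t^\top(\beta'-\beta).$$

Thus the standardized output $(x_t-X\beta)/\sqrt v$ is $\mathcal N(0,I)$ under $P$. Under $Q$, given the past and the $\zeta_s$, it is $\mathcal N(m_t+r_t,(1+w_t)I)$, where
$$m_t=\frac{X\Gamma_{<t}^{-1}\delta_t}{\sqrt v},\qquad r_t=-\frac{X\Gamma_{<t}^{-1}\Delta_{<t}\beta'}{\sqrt v},\qquad w_t=\frac{v'}v-1 .$$

Under $Q$, the innovations $(x_t-X\beta')/\sqrt{v'}$ are i.i.d. standard Gaussian vectors. The output matrix is their matrix times a Cholesky factor of $\Gamma'$. So $\|X\|_{\rm op}^2\le Cd$ outside an exponentially unlikely event, and then
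$$|m_t|^2\le Cd|\delta_t|^2,\qquad|r_t|^2+dw_t^2\le C\varrho^2F/n. \tag{6}$$
The left sides are always at most $C(d+\|X\|_{\rm op}^2)$. The exceptional event therefore contributes $O(e^{-cd})=O(N/d)$ to each per-run expectation below, and we absorb this term.

*Step 3: adaptivity is limited by information.* We follow the idea of Russo and Zou (2016). Let $\mathcal I<\infty$ be the mutual information between $(\zeta_s)_s$ and the transcript. It is at most the average divergence from $P$ of the law of the transcript given $(\zeta_s)_s$. The chain rule and (6) give
$$\mathcal I\le C(\mathbb EF+1). \tag{7}$$

Write $d\,\delta_t=u_t+z_t$, where for $s<t$,
$$(u_t)_s=\sum_iD_{si}D_{ti}(\zeta_{si}-1),\qquad(z_t)_s=\sum_iD_{si}D_{ti}\zeta_{si}(\zeta_{ti}-1).$$
Because $\zeta_t$ is fresh, $\mathbb E[z_t\mid x_{<t}]=0$ and $\mathbb E|z_t|^4\le C(nN)^2$.

Now hold the datasets fixed and draw the $\zeta_s$ from their prior. The coordinates of $u_t$ are then independent, centered and sub-Gaussian with variance proxy $CN$. In particular, $\exp((|u_t|^2/(CN)-n)_+)$ has prior mean at most $2$.

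Apply Donsker–Varadhan to the posterior given $x_{<t}$ against the prior, first with linear functions of $u_t$ and then with $(|u_t|^2/(CN)-n)_+$. The average divergence of this posterior from the prior is at most $\mathcal I$, so
$$\mathbb E\big|\mathbb E[u_t\mid x_{<t}]\big|^2\le CN\mathcal I,\qquad\mathbb E(|u_t|^2-CnN)_+\le CN(\mathcal I+1). \tag{8}$$
It follows that $\mathbb EF\le C\varrho(n+\mathcal I)$. For small $c_0$, combining this with (7) yields
$$\mathcal I\le C(n\varrho+1),\qquad\mathbb EF\le Cn\varrho. \tag{9}$$

*Step 4: averaging over $\zeta$.* Condition on $x_{<t}$, and write $\mathbb E_t$ for the conditional expectation. Let $P_1$ be the law of the standardized output under $Q$, and let $P_3=\mathcal N(0,I)$. Put $\bar m=m_t\mathbf 1_{|m_t|\le1}$ and $P_2=\mathbb E_t\,\mathcal N(\bar m,I)$.

By joint convexity,
$$\mathrm{KL}(P_1\|P_2)\le C\,\mathbb E_t\big[|m_t-\bar m|^2+|r_t|^2+dw_t^2\big].$$
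If $\bar m'$ is a conditionally independent copy of $\bar m$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives
$$\chi^2(P_2\|P_3)=\mathbb E_te^{\langle\bar m,\bar m'\rangle}-1\le|\mathbb E_t\bar m|^2+\mathbb E_t|\bar m|^4 .$$
With $\phi(x)=\min\{x,x^2\}$, inequality (4) now gives
$$\mathrm{KL}(P_1\|P_3)\le C|\mathbb E_tm_t|^2+C\,\mathbb E_t\big[\phi(|m_t|^2)+|r_t|^2+dw_t^2\big].$$

We take expectations term by term.

- The quantities $X$, $\Gamma_{<t}$ and $v$ are functions of $x_{<t}$. So (8) bounds the first term by $CN(\mathcal I+1)/d$.
- We have $\phi(x+y)\le4\phi(x)+4\phi(y)$, and $\phi(x)\le4\ell^2+2(x-\ell)_+$ for every $\ell\ge0$. Take $\ell=C\varrho$. Then (6), (8) and the fourth moment of $z_t$ give $\mathbb E\phi(|m_t|^2)\le C\varrho^2+CN(\mathcal I+1)/d$.
- By (6) and (9), the remaining terms contribute at most $C(\varrho^3+N/d)$.

By (9), $N(\mathcal I+1)/d\le C(\varrho^2+N/d)$. Summing over $t$ proves (5). For small $c_0$, the rejection probabilities under the private and Gaussian mechanisms cannot differ by $1/3$. ∎

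### C.3 Optimality of the threshold

We need three lemmas.

**Lemma 2 (A private channel with Gaussian moments).** *Suppose that $\tau(\mathcal C)>1/(1+\sigma^2)$. There are $\varepsilon'>0$ and a bounded variable $\zeta$ with*
$$\mathbb E\zeta=1,\qquad s^2:=\operatorname{Var}\zeta<\sigma^2,\qquad\mathbb E(\zeta-1)^3=0,$$
*and with the following property. Releasing $(D_i\zeta_i)_i$ for i.i.d. copies $\zeta_i$, followed by any adaptively chosen $\varepsilon'$-DP release, satisfies $\mathcal C$.*

*Proof.* Decrease $\varepsilon$ or $\mu$ slightly to obtain a claim $\mathcal C'$ with $\tau'=\tau(\mathcal C')>1/(1+\sigma^2)$. A $2\varepsilon'$-DP release is $(\alpha,2\varepsilon')$-RDP and $O(\varepsilon')$-GDP. By the composition theorems for the three notions, we can choose $\varepsilon'$ so that $\mathcal C'$ composed with $2\varepsilon'$-DP implies $\mathcal C$.

Let $(p,q)$ be the symmetric extremal pair for $\mathcal C'$, and let $\zeta^{(0)}=m(X)/\tau'$ with $X\sim p$. The release $D_i\zeta^{(0)}$ is a postprocessing of that pair. Since $p=(1+m)(p+q)/2$, symmetry gives $\mathbb E_pm=\mathbb E_pm^2=\tau'$. So $\zeta^{(0)}$ has mean $1$ and variance $1/\tau'-1<\sigma^2$. Call its third central moment $\kappa$.

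Let $W$ equal $\pm1$ with probabilities $(1\mp2a)/4$, and $\pm2$ with probabilities $(1\pm a)/4$. Its first three moments are $0$, $5/2$ and $3a$. Choose $a\ne0$ with $a\kappa\le0$, small enough that $D_iW$ is $\varepsilon'$-DP.

For large $M$, let $\zeta^{(1)}$ equal $MW$ with probability $|\kappa|/(3|a|M^3)$, and $0$ otherwise. It has mean $0$, third moment $-\kappa$ and variance $O(1/M)$. The release $D_i\zeta^{(1)}$ is still $\varepsilon'$-DP. The independent sum $\zeta=\zeta^{(0)}+\zeta^{(1)}$ has the required properties. ∎

**Lemma 3 (Spheres).** *An algorithm making $n$ adaptive linear queries distinguishes a uniform point on the sphere of radius $\rho$ in $\mathbb R^k$ from $\mathcal N(0,\sigma^2I_k)$ with advantage at most*
$$C\big(n/k+\sqrt n\,|\rho^2/(k\sigma^2)-1|\big).$$

*Proof.* Orthonormalize the queries. By rotation invariance, the answers are then distributed as the first $n$ coordinates. For $n\le k-4$, Diaconis and Freedman (1987) show that these coordinates are within total variation $2(n+3)/(k-n-3)$ of $\mathcal N(0,(\rho^2/k)I_n)$. Pinsker's inequality compares the two Gaussian laws. The bound is trivial if $n/k$ or $|\rho^2/(k\sigma^2)-1|$ exceeds a constant. ∎

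**Lemma 4 (Adaptive Lindeberg principle).** *Let $\gamma>0$. A deterministic algorithm makes $n$ adaptive orthonormal queries $u_1,\dots,u_n$ to $z+\gamma Z\in\mathbb R^d$. Suppose that $\sum_ju_{ji}^2\le\lambda$ for all $i\le N$ and all answer sequences.*

*Consider two product laws for $z$. Suppose that their first $N$ marginals match in three moments and have fourth moments at most $M$, and that their other marginals coincide. Then the two acceptance probabilities differ by at most $CMN\lambda^2/\gamma^4$.*

*Proof.* Let $\Phi(z)$ be the acceptance probability given $z$. The answers are $\langle u_j,z\rangle+\gamma g_j$, where $g_j$ is standard Gaussian given the past. Adding $\theta$ to $z_i$ multiplies their joint density by
$$\exp(\theta U-\theta^2V/2),\qquad U=\sum_ju_{ji}g_j/\gamma,\qquad V=\sum_ju_{ji}^2/\gamma^2\le\lambda/\gamma^2 .$$
This ratio has mean one, so $\mathbb Ee^{\theta U}\le e^{\theta^2\lambda/(2\gamma^2)}$. Differentiating four times at $\theta=0$ gives
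$$|\partial_i^4\Phi(z)|\le\mathbb E|U^4-6U^2V+3V^2|\le C\lambda^2/\gamma^4 .$$
Replace the first $N$ coordinates one at a time, using Taylor's formula to third order. ∎

***Proof of Theorem 5.*** If $N<\sqrt d$, the result follows from Theorem 4. Assume that $N\ge\sqrt d$ and $1\le n\le c_0d^{1/3}$ with $c_0$ small, so that $d$ is large. Call the first $N$ coordinates of a vector its *head* and the others its *tail*. Write $\bar D=(D,0)\in\mathbb R^d$.

*Step 1: two random mechanisms.* Draw a Haar orthogonal matrix $O$ once. Both mechanisms output $Oy$. The first uses $y=\bar D+\sigma Z$, and it belongs to $\mathcal G_{N,d}$.

For the second, take $\zeta,s,\varepsilon'$ from Lemma 2 and put $\gamma^2=\sigma^2-s^2$. Let $W_i=\zeta_i+\gamma Z_i$ for $i\le N$, and let the head of $y$ be $y^{\rm h}=D\circ W$. Choose $B=C\sqrt{\log d}$ so that $\max_i|W_i|\le B$ except with probability $1/d$. Define
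$$q=|y^{\rm h}|^2+N-2\langle D,\operatorname{clip}_B(y^{\rm h})\rangle,\qquad\rho^2=(V+\Lambda-q)_+ .$$
Here $V\sim\sigma^2\chi^2_d$ and $\Lambda$ is Laplace with scale $4B/\varepsilon'$, independently of everything else. Let the tail of $y$ be uniform on the sphere of radius $\rho$.

The head has the law of $D\circ\zeta+\gamma Z$. Given the head, $q$ has sensitivity at most $4B$, so releasing $\Lambda-q$ is $\varepsilon'$-DP. By Lemma 2, the second mechanism satisfies $\mathcal C$ for every $O$.

As a function of $W$, the quantity $q$ does not depend on $D$. It equals $|W-\mathbf 1|^2$ when no clipping occurs. The variable $V+\Lambda-|W-\mathbf 1|^2$ has mean $\sigma^2(d-N)$ and variance $O(d)$. Thus, except with probability $O(1/d)$,
$$q=|W-\mathbf 1|^2,\qquad\rho^2\ge\sigma^2d/4,\qquad|y-\bar D|^2=V+\Lambda. \tag{10}$$

*Step 2: reduction to one run.* Given the earlier pairs $(y_j,Oy_j)$, the matrix $O$ is Haar subject to these constraints. The next output is the image of the projection of $y_t$ on the earlier $y_j$, plus a uniform orthogonal vector of the remaining length. So the transcript can be simulated from the inner products $\langle y_j,y_t\rangle$, $j\le t$, revealed after each run $t$. We extend this simulation arbitrarily to inconsistent inner products.

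Switch the runs from one mechanism to the other, one at a time. Consider the switch of run $t$. Fix all randomness of the simulation and of the other runs, which also fixes $D_t$. What remains is a deterministic algorithm with access to $\xi=y_t-\bar D_t$. It sees $|\xi|^2$, and it makes $n$ adaptive linear queries to $\xi$, along $\bar D_t$ and the vectors $y_j$ for $j\ne t$.

*Step 3: the queries are spread out.* In the other runs, the tails do not depend on the datasets, and each head coordinate is at most $C(1+|Z_{ji}|)$ in absolute value. Except with probability $O(n/d)$ over the fixed randomness, two bounds therefore hold for all choices of datasets:

- $\sum_{j\ne t}y_{ji}^2\le C(n+\log d)$ for every $i\le N$;
- the matrix of tails has smallest singular value at least $c\sqrt d$.

The first is a chi-square tail bound. For the second, the tails have independent uniform directions and lengths at least $c\sqrt d$, so the Gaussian singular value bound applies.

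Let $v=\theta_0\bar D_t+\sum_{j\ne t}\theta_jy_j$ be a unit vector. Its tail shows that $\sum_{j\ge1}\theta_j^2\le C/d$. Each head coordinate of $\sum_j\theta_jy_j$ is then at most $\kappa=C\sqrt{(n+\log d)/d}$ in absolute value. This forces $|\theta_0|\le N^{-1/2}+\kappa$, and so $|v_i|\le N^{-1/2}+2\kappa$ for $i\le N$.

After Gram–Schmidt orthonormalization, the queries thus satisfy the hypothesis of Lemma 4 with
$$\lambda=C\Big(\frac1N+\frac{n+\log d}d\Big).$$

*Step 4: decoupling the norm.* We compare each mechanism with an ideal experiment. In the ideal experiment, the reported squared norm is an independent $\sigma^2\chi_d^2$ variable, and the linear queries are answered on a vector $z+\gamma Z$.

For the Gaussian mechanism, condition on $|\xi|$ and apply Lemma 3. At average cost $C\sqrt{n/d}$, the queried vector becomes an independent $\mathcal N(0,\sigma^2I)$ vector. This is the ideal experiment with $z\sim\mathcal N(0,s^2I)$.

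For the private mechanism we make three replacements.

1. By (10), report $V+\Lambda$ as the squared norm. This costs $O(1/d)$.
2. Condition on $W,V,\Lambda$, and use Lemma 3 to replace the tail by an independent $\mathcal N(0,\sigma^2I)$ vector. By the variance bound before (10), this costs $C\sqrt{n/d}$ on average.
3. The reported norm is now independent of the queried vector. Replace $V+\Lambda$ by $V$. The density of $V$ is unimodal and bounded by $C/\sqrt d$, so this costs at most $C\,\mathbb E|\Lambda|/\sqrt d\le C\sqrt{(\log d)/d}$.

We reach the ideal experiment in which $z$ has head $D_t\circ(\zeta-\mathbf 1)$ and tail $\mathcal N(0,s^2I)$.

By Lemma 2, the two laws of $z$ match in three moments. Conditionally on the reported norm, Lemma 4 bounds the difference between the ideal experiments by $CN\lambda^2$.

Summing over the $n$ switches, the rejection probabilities under the two mechanisms differ by at most
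$$Cn\Big(\sqrt{\frac{n+\log d}d}+\frac1N+\frac{(n+\log d)^2}d\Big)\le Cc_0 .$$
This is less than $1/3$ for small $c_0$. ∎

### C.4 The cost of an attack

***Proof of Theorem 6.*** We may assume that $n\le d/8$. Take $f(D)=O(\bar D+\sigma Z)$ with $O$ Haar, as in C.3. It suffices to bound the advantage averaged over $O$.

Let $y_1,\dots,y_n$ be the unrotated training outputs, and let $\Pi$ be the projection onto their span. Their tails are i.i.d. Gaussian. The two bounds of Step 3 in C.3 therefore hold except with probability $O(1/d)$. On that event, the standard basis vectors satisfy
$$|\Pi\mathrm e_i|\le C\sqrt{(n+\log d)/d}\qquad\text{for all }i\le N. \tag{11}$$

Condition on the attacker's coins and on all pairs $(y_j,Oy_j)$. This fixes the event $E$ and the datasets $D,D'$, which differ in some bit $i$. The conditional law of a fresh output $Oy$ is a fixed postprocessing of the pair
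$$\big(\Pi y,\ |(I-\Pi)y|^2/\sigma^2\big).$$
The two components are independent. The first is Gaussian, and its laws under $D$ and $D'$ are within total variation $C|\Pi\mathrm e_i|$.

The second is noncentral chi-square with $d-n$ degrees of freedom. Since $|\bar D|=|\bar D'|$, its two noncentrality parameters differ by
$$\frac{\big||\Pi\bar D|^2-|\Pi\bar D'|^2\big|}{\sigma^2}\le\frac{4\sqrt N\,|\Pi\mathrm e_i|}{\sigma^2}.$$
The law $\chi_k^2(\ell)$ is a mixture of the laws $\chi^2_{k+2j}$ with $j\sim\mathrm{Poisson}(\ell/2)$. Also,
$$\mathrm{TV}(\chi_k^2,\chi_{k+2}^2)=\tfrac12\mathbb E|\chi_k^2/k-1|\le k^{-1/2}.$$
Coupling the Poisson variables gives $\mathrm{TV}(\chi_k^2(\ell),\chi_k^2(\ell'))\le|\ell-\ell'|/\sqrt k$. So the second component also contributes at most $C|\Pi\mathrm e_i|$.

The conditional advantage is thus at most $C|\Pi\mathrm e_i|$, and (11) completes the proof. ∎
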